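\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\MoM}{\mathrm{MoM}}

\title{A Short Regret Analysis for Multi-agent Bandits\\ with Fully Heavy-tailed Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the decentralized bandit problem of Wang and Xu, in which $M$ clients observe heavy-tailed rewards and communicate over sparse random graphs with power-law index $\alpha>1$. Their regret bounds are $O(M^{1-1/\alpha+\zeta}\log T)$ for homogeneous rewards, with $\zeta>0$ arbitrarily small, and $O(M\log T)$ for heterogeneous rewards. We give short, self-contained proofs of both. The only graph fact needed is that the ratio of uninformed to informed clients shrinks, in expectation, by a constant factor in each round. Hub sizes, branching processes and the power law play no role. Our bounds hold without conditioning and are polylogarithmic in $M$. In the homogeneous setting we analyze the algorithm of Wang and Xu with a corrected confidence radius, and we show that a correction is needed. In the heterogeneous setting we use a simpler algorithm.
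\end{abstract}

\section{Introduction}

In a Multi-armed Bandit (MAB), a client repeatedly chooses among $K$ arms and is judged by its regret against the best one \cite{auer}. In the cooperative multi-agent version (MA-MAB), $M$ clients face this task together and exchange information along the edges of a graph. Rewards are homogeneous if each arm has the same mean at every client, and heterogeneous otherwise. Xu and Klabjan \cite{xk} studied the case where the graph is redrawn at random in every round.

Wang and Xu \cite{wx} consider graphs that are sparse with power-law degrees, together with rewards that may have infinite variance. Their main result \cite[Theorem 4.2]{wx} bounds the homogeneous regret by $O(M^{1-1/\alpha+\zeta}\log T)$. It is accompanied by a weaker variant \cite[Theorem 4.1]{wx} and by a heterogeneous bound of $O(M\log T)$ \cite[Theorem 5.1]{wx}. The argument combines extreme value estimates for a hub, a bound on the time between large hubs, a branching process coupling for information delay, and a comparison of the pull counts of different clients. We know of no other proof for this model.

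Earlier work suggests that less is needed. In stochastic bandits, delayed feedback costs only an additive term \cite{joulani}. On a fixed connected graph, a leader in an arbitrary position suffices when messages are relayed everywhere \cite{dubey}. Moreover, messages spread in logarithmic time over sparse evolving graphs \cite{clementi}.

This leads to the question: \emph{Do the regret bounds for fully heavy-tailed MA-MAB follow from a single elementary estimate on information delay?}

\subsection{Main Contributions}

We show that they do. The proof of the main bound has three steps, each proved here from first principles.
\begin{enumerate}
\item A one-round potential inequality shows that a message reaches everyone in $O(\log M)$ expected rounds (Lemma~\ref{lem:delay}).
\item The median-of-means estimator concentrates along adaptively collected rewards (Lemma~\ref{lem:mom}).
\item Once the network as a whole has pulled a suboptimal arm often enough, two broadcasts give every client an accurate estimate of it (Theorem~\ref{thm:homo}).
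\end{enumerate}
Since the last step counts pulls over the whole network, it needs neither a large hub nor synchronized clients. The same two lemmas give the heterogeneous bound (Theorem~\ref{thm:heter}). We also recover the explicit inequalities of \cite{wx}, with their numerical constants once $M$ exceeds a threshold independent of $T$.

We do not claim these bounds for the pseudocode of \cite{wx} verbatim. Its homogeneous confidence radius differs from the one used in its analysis and can cause polynomial regret (Appendix~\ref{app:example}), so we correct it. Its heterogeneous update rule is replaced, for a reason given in Section~\ref{sec:alg-heter}.

Section~\ref{sec:problem} fixes the model and Section~\ref{sec:graphs} treats the graphs. Sections~\ref{sec:homo} and~\ref{sec:heter} cover the two reward settings, and Section~\ref{sec:conclusion} concludes. The complete regret proofs are in Appendices~\ref{app:lemmas} and~\ref{app:theorems}. Appendix~\ref{app:compare} serves only to match them to the statements of \cite{wx}.

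\section{Problem Formulation}\label{sec:problem}

Write $[k]=\{1,\dots,k\}$. Logarithms are natural. There are $M\ge1$ clients, $K$ arms and $T\ge2$ rounds. Constants in $O(\cdot)$ never depend on $M$ or $T$.

The clients carry i.i.d.\ weights $h_1,\dots,h_M$, distributed as a positive variable $h$ with mean $\theta<\infty$. Given the weights, the graphs $G_1,G_2,\dots$ on $[M]$ are independent, and $G_t$ contains each edge $\{j,m\}$ independently with probability $\min\{1,h_jh_m/(\theta M)\}$. The three assumptions below are those of \cite{wx}.

\begin{assumption}[Heavy-Tailed Graph]\label{as:tail}
$\P(h>x)$ is regularly varying with index $-\alpha$, where $\alpha>1$.
\end{assumption}

\begin{assumption}[Lower Bound for $h$]\label{as:low}
Almost surely $h\ge c_h$, for a constant $c_h>0$.
\end{assumption}

Let $r_i^m(t)$ be the reward of arm $i$ at client $m$ in round $t$. Its law does not depend on $t$, and its mean is $\mu_i^m$. As usual, the vectors $(r_i^m(t))_{i\in[K]}$ are independent over $(m,t)$ and independent of the weights and graphs.

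\begin{assumption}[Bounded Central Moments]\label{as:mom}
For some $\epsilon\in(0,1]$ and $\rho>0$, we have $\E|r_i^m(t)-\mu_i^m|^{1+\epsilon}\le\rho$ for all $i$ and $m$.
\end{assumption}

In round $t$, client $m$ pulls an arm $a_m^t$ and writes a \emph{record} consisting of $m$, $t$, the arm and the reward. Then $G_t$ is drawn, and every client sends all that it holds to its neighbors, as in \cite{wx}. Thus information moves one edge per round. We write $n_{m,i}(t)$ for the number of pulls of arm $i$ by client $m$ before round $t$.

The global mean of arm $i$ is $\mu_i=\frac1M\sum_m\mu_i^m$. In the homogeneous setting $\mu_i^m=\mu_i$ for all $m$, although the laws may differ. Let $i^*$ maximize $\mu_i$, and put $\Delta_i=\mu_{i^*}-\mu_i$. The regret of \cite{wx} and the two instance parameters in our bounds are
\[
R_T=\frac1M\sum_{t=1}^T\sum_{m=1}^M\Delta_{a_m^t},
\qquad
H=\sum_{i:\Delta_i>0}\Big(\frac{24\rho}{\Delta_i}\Big)^{1/\epsilon},
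\qquad
\Gamma=\sum_i\Delta_i .
\]

\section{Analyses on Random Graphs}\label{sec:graphs}

Let $D_t$ be the least $k\ge1$ such that the exchanges over $G_t,\dots,G_{t+k-1}$ carry a message from every client to every other client. Put $\kappa_0=3(1+\theta/c_h^2)$.

\begin{lemma}[Information delay]\label{lem:delay}
Under Assumption~\ref{as:low}, conditionally on the weights,
\[
\P(D_t>k)\le M^3e^{-k/\kappa_0}\quad(k=1,2,\dots),
\qquad
\E D_t\le3\kappa_0\log(eM).
\]
\end{lemma}

A union bound over $t$ gives
\begin{equation}\label{eq:W}
\P(W)\ge1-\frac1{MT},
\quad\text{where}\quad
W=\Big\{\max_{t\le T}D_t\le d\Big\},\quad d=\lceil\kappa_0\log(M^4T^2)\rceil .
\end{equation}

\paragraph{Comparison with prior works}
The delay bound in \cite[Lemma 3.3]{wx} is $O((\log M)^2)$. The order $\log M$ is known for flooding and rumor spreading on evolving random graphs \cite{clementi,dk}. The usual proofs treat the growth of the informed set and the decay of the uninformed set as separate phases. The ratio of the two sizes handles both at once. This ratio is the substitution that linearizes the logistic equation, and our use of it is an instance of multiplicative drift \cite{drift}.

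\section{Homogeneous Rewards}\label{sec:homo}

\subsection{Algorithm}\label{sec:alg-homo}

The median of means $\MoM_B(x_1,\dots,x_n)$ is a median of the averages of the first $B$ consecutive blocks of length $\lfloor n/B\rfloor$. Its confidence radius is the non-increasing function
\[
w(n)=\Big(\frac{12\rho}{\lfloor n/B\rfloor^{\epsilon}}\Big)^{1/(1+\epsilon)} .
\]
For $n<B$, the estimate is $0$ and $w(n)=\infty$. In this section $B=\lceil10\log(MT)\rceil$. The stages below are those of HT-HMUCB \cite{wx}. Every choice left open may be made by any deterministic rule based on what the client holds.

\paragraph{Hub identification.}
During the first $L\ge0$ rounds, clients pull arbitrary arms. Each client then names some client as its \emph{center}. In \cite{wx} this is the client of largest degree in $G_1$ among those it has heard from, with ties going to the smallest label. Our analysis allows any choice, and the clients need not agree.

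\paragraph{Transmission and information update.}
Each client lists its records by round of arrival, breaking ties by time stamp and then by client label. At the end of each round it writes a time-stamped \emph{report}. For each arm, the report gives the number of listed rewards and their median of means. Reports are forwarded along with the records.

\paragraph{Arm selection.}
In round $t>L$, client $m$ reads the estimates $\hat\mu_i^m(t)$ and sample sizes $\bar N_{m,i}(t)$ from the latest report that it holds from its center. Both are $0$ if there is no such report. It pulls an arm maximizing
\[
\hat\mu_i^m(t)+w\big(N_{m,i}(t)\big).
\]
Here $N_{m,i}(t)$ is any count that satisfies, for a fixed $g\in[1,M]$,
\begin{equation}\label{eq:count}
\min\{\bar N_{m,i}(t),\,g\,n_{m,i}(t)\}\le N_{m,i}(t)\le\bar N_{m,i}(t).
\end{equation}

\paragraph{Comparison with prior works}
Relative to \cite{wx}, we use the radius $w$, take $B$ of order $\log(MT)$, and cap the count at the number of samples behind the estimate. With this cap, \eqref{eq:count} covers both counts that appear in \cite{wx}. The sum of pull counts over a client and its neighbors, from their Rule 1, has $g=1$. The count of order $M^{1/\alpha-\zeta}n_{m,i}(t)$, from their proof, corresponds to $g=M^{1/\alpha-\zeta}$. The simplest choice, $N_{m,i}=\bar N_{m,i}$, has $g=M$.

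\subsection{Regret Analyses}

The next lemma is a martingale version of \cite[Lemma 2]{bubeck}. We need this version because pooled rewards are selected adaptively and need not be identically distributed.

\begin{lemma}[Median of means]\label{lem:mom}
Suppose that, given $X_1,\dots,X_{k-1}$, each $X_k$ has mean $\mu$ and $(1+\epsilon)$-th absolute central moment at most $\rho$. Let $\bar n\ge2$ and $B=\lceil10\log\bar n\rceil$. With probability at least $1-1/\bar n$,
\[
|\MoM_B(X_1,\dots,X_n)-\mu|\le w(n)\qquad\text{for all }n\le\bar n .
\]
\end{lemma}

\begin{theorem}\label{thm:homo}
Let Assumptions~\ref{as:low} and~\ref{as:mom} hold, with homogeneous rewards. For all $M\ge1$ and $T\ge2$, the algorithm of Section~\ref{sec:alg-homo} satisfies
\[
\E R_T\le L\Gamma+\frac{2B}{g}(2H+\Gamma)+7\kappa_0\Gamma\log(eM).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
A client rejects a suboptimal arm once its count passes a threshold of order $B$. After the network has made that many pulls, one broadcast delivers the rewards to every center, and a second returns the reports. The full proof is in Appendix~\ref{app:homo}.
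\end{proof}

We now state the main theorem of \cite{wx} in its original form. Their constant $\kappa$ may be enlarged freely, so fix $\kappa\ge16\kappa_0$. Let $\hat i$ be the client of largest degree in $G_1$. Let $t_{m,j}$ be the time stamp of the latest record of $j$ that $m$ holds in round $t$, or $0$ if there is none. Their event, which we call $A$, requires the following.
\begin{itemize}
\item[(A1)] $h_{\hat i}\ge M^{1/\alpha-\zeta/2}$ and, if $\zeta<2-\alpha$, at least $M^{2-\alpha-\zeta}$ clients are adjacent to $\hat i$ in all rounds.
\item[(A2)] $n_{m,i}(t_{m,j})\ge n_{m,i}(t)-\kappa\log M\log T$ for all $m,i,j$ and $t\le T$.
\item[(A3)] Every client names $\hat i$ as its center. (The complement is printed in \cite{wx}, evidently by mistake.)
\end{itemize}

\begin{corollary}[Theorems 4.1 and 4.2 of \cite{wx}]\label{cor:main}
Let Assumptions~\ref{as:tail}--\ref{as:mom} hold, with homogeneous rewards, and let $\zeta>0$. Take $L=\lfloor2\kappa(\log M)^2\log T\rfloor$, choose centers as in \cite{wx}, and use any count obeying \eqref{eq:count}. Then, for all $M\ge1$ and $T\ge2$,
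\[
\E R_T=O\big(\log^2(eM)\log T\big)=O\big(M^{1-1/\alpha+\zeta}\log T\big).
\]
Moreover, there is $\eta$, independent of $M$ and $T$, such that $\P(A)\ge1-\eta/M$ and, whenever this lower bound is positive,
\begin{equation}\label{eq:wx}
\E[R_T\mid A]\le L+4c\,M^{1-1/\alpha+\zeta}H\log T+\frac{\pi^2}{3}M\Gamma,
\qquad c=\big(16\log(2e^{1/8})\big)^{\frac{\epsilon}{1+\epsilon}}.
\end{equation}
The same inequality holds for every event containing $A$.
\end{corollary}

The right side of \eqref{eq:wx} is that of \cite[Theorem 4.2]{wx}, written in terms of $H$ and $\Gamma$. Their Theorem 4.1 follows because $1-1/\alpha\le\alpha-1$. Assumption~\ref{as:tail} is used only to estimate the probability of (A1).

\begin{remark}[Regret summed over clients]
Although $R_T$ is an average over clients, the proof and discussion in \cite{wx} concern the sum $MR_T$. Theorem~\ref{thm:homo} covers this reading too. With $L=0$ and, say, client $1$ as the center, it gives
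\[
\E[MR_T]=O\big((M/g)\log T+M\log M\big).
\]
For $g=M^{1/\alpha-\zeta}$, the coefficient of $\log T$ is $O(M^{1-1/\alpha+\zeta})$. For $g=M$, it does not depend on $M$. An additive term of order at least $M$ is unavoidable in the worst case, since every client makes its first pull without information.
\end{remark}

\paragraph{Comparison with existing literature on homogeneous MA-MAB}
On fixed connected graphs, a coefficient of $\log T$ free of $M$ is known for heavy-tailed rewards \cite{dubey}; see \cite{barnea,martinez} for light tails. Our counting step adapts the additive-delay argument of \cite{joulani} to the robust UCB of \cite{bubeck}. We evaluate the delay at only two stopping times per arm, which makes its cost independent of $T$.

\section{Heterogeneous Rewards}\label{sec:heter}

\subsection{Algorithm}\label{sec:alg-heter}

Take $B=\lceil10\log T\rceil$ and $d$ as in \eqref{eq:W}. As in \cite{wx}, the clients know the delay constant.

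\paragraph{Information update.}
In round $t$, a client uses only the rounds $s\le t-d$. For each such $s$, it averages the $M$ rewards of round $s$ and treats the result as one observation of arm $a_1^s$. Let $N_i(t)$ be the number of observations of arm $i$, and let $\hat\mu_i(t)$ be their median of means, taken in chronological order.

\paragraph{Arm selection.}
The client pulls the smallest arm maximizing $\hat\mu_i(t)+w(N_i(t))$. If a required record is missing, it pulls arm $1$.

\paragraph{Comparison with existing work}
Rule 2 of \cite{wx} mixes estimates using a weight $P'_t$ that is negative for large $M$, while the induction there treats it as non-negative. We make no claim about that rule. Ignoring the most recent rounds gives all clients the same data, so neither mixing nor a synchronization test is needed. Holding back recent rewards until they have spread is an idea from \cite{martinez}. For bounded rewards, Peng \cite{peng} averages synchronized samples under an assumed flooding bound, and \cite{liu} combines gossip with arm elimination.

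\subsection{Regret Analysis}

\begin{theorem}\label{thm:heter}
Let Assumptions~\ref{as:low} and~\ref{as:mom} hold. For all $M\ge1$ and $T\ge2$, the algorithm of Section~\ref{sec:alg-heter} satisfies
\[
\E R_T\le B(2H+\Gamma)+(d+2)\Gamma=O(\log(MT)).
\]
In particular, $\E R_T=O(M\log T)$.
\end{theorem}

\begin{proof}[Proof Sketch]
On $W$, the clients act as a single player who observes the global reward $d$ rounds late. See Appendix~\ref{app:heter}.
\end{proof}

\begin{remark}[Explicit constants]\label{rmk:heter}
For this algorithm and $M\ge2$, the event in \cite[Theorem 5.1]{wx} has probability at least $1-1/(MT)$. The conditional bound stated there holds for $M\ge12$, and within a factor $6$ for $2\le M<12$. See Appendix~\ref{app:cor}.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Fully heavy-tailed MA-MAB can be analyzed with one drift inequality, one concentration bound and a count of pulls. Cooperation succeeds because the weights are bounded below and messages are relayed in full. Hubs may matter when messages have bounded size or travel only a bounded number of edges, and it would be interesting to determine the role of $\alpha$ under those restrictions.

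\appendix

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:delay}}

\begin{proof}
Fix the weights and follow a message from one client. Suppose that $s$ clients hold it and $u=M-s\ge1$ do not. Let $Z$ be the number of clients newly informed in the next round, and put $\lambda=c_h^2/\theta$. The uninformed clients are reached independently. Since $1-e^{-x}\ge x/(1+x)$, each is reached with probability at least
\[
1-e^{-\lambda s/M}\ge\frac{\lambda s/M}{1+\lambda}=\frac{3s}{\kappa_0M}.
\]
Hence $z=\E Z$ satisfies $\E Z^2\le z+z^2$ and $z\ge z_0:=3su/(\kappa_0M)$, where $z_0\le s$. By Cauchy--Schwarz,
\[
\E\frac{Z}{s+Z}\ge\frac{z^2}{\E[Z(s+Z)]}\ge\frac{z}{s+1+z}\ge\frac{z_0}{s+1+z_0}\ge\frac{z_0}{3s}=\frac{u}{\kappa_0M}.
\]
In this round the potential $\Phi=u/s=M/s-1$ drops by $\frac Ms\cdot\frac Z{s+Z}$. Its expected drop is therefore at least $\Phi/\kappa_0$.

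Initially $\Phi<M$, so $\E\Phi\le Me^{-k/\kappa_0}$ after $k$ rounds. As long as some client is uninformed, $\Phi\ge1/M$. Markov's inequality and a union bound over the $M$ sources give the tail bound. Finally,
\[
\E D_t\le1+\int_0^\infty\min\{1,M^3e^{-x/\kappa_0}\}\,dx=1+\kappa_0(1+3\log M)\le3\kappa_0\log(eM).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mom}}

\begin{proof}
The function $\varphi(x)=\operatorname{sgn}(x)|x|^\epsilon$ satisfies $|\varphi(x+y)-\varphi(x)|\le2|y|^\epsilon$. Integrating in $y$ gives
\[
|x+y|^{1+\epsilon}\le|x|^{1+\epsilon}+(1+\epsilon)\varphi(x)y+2|y|^{1+\epsilon}.
\]
Fix $n\ge B$ and let $b=\lfloor n/B\rfloor$. Apply this inequality to the successive partial sums of $X_k-\mu$ within a block. The middle term has conditional mean zero. So, given the earlier blocks, the centered block sum has $(1+\epsilon)$-th absolute moment at most $2b\rho$. (This is the von Bahr--Esseen inequality \cite{vbe}.)

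Call a block bad if its average is more than $w(n)$ away from $\mu$. By Markov's inequality, given the earlier blocks, a block is bad with probability at most $2b\rho/(b\,w(n))^{1+\epsilon}=1/6$. The median errs by more than $w(n)$ only if at least half of the blocks are bad. A union bound over sets of blocks shows that this has probability at most $2^B6^{-B/2}\le e^{-B/5}\le\bar n^{-2}$. Now sum over $n\le\bar n$.
\end{proof}

\section{Proof of Theorems}\label{app:theorems}

For a suboptimal arm $i$, let $\ell_i$ be the least integer with $2w(\ell_i)<\Delta_i$. Solving this inequality gives
\begin{equation}\label{eq:ell}
\ell_i\le B\Big(\frac2{\Delta_i}\Big(\frac{24\rho}{\Delta_i}\Big)^{1/\epsilon}+1\Big),
\qquad\text{so}\qquad
\sum_{i:\Delta_i>0}\Delta_i\ell_i\le B(2H+\Gamma).
\end{equation}
Both proofs use the standard UCB comparison \cite{auer}. If arm $i$ maximizes $\hat\mu_j+w(N_j)$, and $|\hat\mu_j-\mu_j|\le w(N_j)$ for $j\in\{i,i^*\}$, then
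\begin{equation}\label{eq:ucb}
\mu_{i^*}\le\hat\mu_{i^*}+w(N_{i^*})\le\hat\mu_i+w(N_i)\le\mu_i+2w(N_i),
\qquad\text{and hence } N_i<\ell_i .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:homo}}\label{app:homo}

\begin{proof}
\textbf{The reports are accurate.}
Condition on all the graphs and fix a client $v$. The pairs $(m,t)$ in the list of $v$, and their order, are now deterministic. The arm $a_m^t$ is a function of the records that $m$ held before round $t$. These records have earlier time stamps, and they reach $v$ no later than the record $(m,t)$ does, because everything is forwarded. They therefore precede it in the list.

Thus the arm in each entry is determined by the earlier entries, while the reward vector of that entry is independent of them. Consequently the successive rewards of any arm $j$ in the list, continued by the constant $\mu_j$ after the last one, satisfy the hypothesis of Lemma~\ref{lem:mom}. Every report of $v$ uses an initial segment of this sequence, of length at most $MT$.

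Fix a suboptimal arm $i$, and apply the lemma with $\bar n=MT$ to all $v\in[M]$ and $j\in\{i,i^*\}$. Outside an event of probability at most $2/T$, every reported estimate of these two arms is within $w(\bar N)$ of its mean, where $\bar N$ is its sample size. Since $w$ is non-increasing, \eqref{eq:count} and \eqref{eq:ucb} then show that client $m$ pulls $i$ in a round $t>L$ only if
\[
\text{(a)}\quad n_{m,i}(t)<\ell_i/g
\qquad\text{or}\qquad
\text{(b)}\quad\bar N_{m,i}(t)<\ell_i .
\]

\smallskip\noindent
\textbf{Counting pulls.}
Each client makes at most $\ell_i/g+1$ pulls of type (a). For type (b), let $\tau$ be the round in which the total number of pulls of $i$ by all clients reaches $\ell_i$, with $\tau=T$ if it never does. Put $D=D_\tau$ and $D'=D_{\tau+D}$.

If the total reaches $\ell_i$, every client holds at least $\ell_i$ rewards of arm $i$ at the end of round $\tau+D-1$. The reports written then reach everyone within $D'$ further rounds, after which (b) is impossible. In either case, there are at most $\ell_i+M(D+D')$ pulls of type (b).

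The events $\{\tau=t\}$ and $\{\tau+D=t\}$ depend only on the rewards and on $G_1,\dots,G_{t-1}$. Given the weights, they are independent of $D_t$. Lemma~\ref{lem:delay} therefore gives $\E[D+D']\le6\kappa_0\log(eM)$.

Adding the first $L$ rounds and the exceptional event, the expected number of pulls of $i$, averaged over clients, is at most
\[
L+\Big(\frac{\ell_i}g+1\Big)+\Big(\frac{\ell_i}M+6\kappa_0\log(eM)\Big)+\frac2T\cdot T
\le L+\frac{2\ell_i}g+7\kappa_0\log(eM).
\]
Here we used $g\le M$ and $\kappa_0\ge3$. Multiply by $\Delta_i$, sum over $i$, and apply \eqref{eq:ell}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heter}}\label{app:heter}

\begin{proof}
Consider a single player who uses the same index and tie rule. After pulling arm $j$ in round $s$, this player observes $\frac1M\sum_mr_j^m(s)$ at the start of round $s+d$. On $W$, every client holds all records of round $s$ by that time. By induction on the round, all clients pull the same arm as the player on $W$.

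The player's observations of arm $j$ have conditional mean $\mu_j$. By convexity, their conditional $(1+\epsilon)$-th absolute central moments are at most $\rho$. Continue them by the constant $\mu_j$, and apply Lemma~\ref{lem:mom} with $\bar n=T$ to a suboptimal arm $i$ and to $i^*$. By \eqref{eq:ucb}, except with probability $2/T$, the player pulls $i$ in round $t$ only if it pulled $i$ fewer than $\ell_i$ times up to round $t-d$. Taking the last such $t$, it pulls $i$ at most $\ell_i-1+d$ times in total.

The player's expected regret is therefore at most $\sum_{i:\Delta_i>0}\Delta_i(\ell_i+d+1)$. By \eqref{eq:W}, the complement of $W$ adds at most $T\Gamma/(MT)\le\Gamma$ to $\E R_T$. Now apply \eqref{eq:ell}.
\end{proof}

\section{Comparison with the Statements of Wang and Xu}\label{app:compare}

\subsection{Proof of Corollary~\ref{cor:main} and Remark~\ref{rmk:heter}}\label{app:cor}

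Since $R_T\ge0$, conditioning on an event of probability at least $1/2$ at most doubles $\E R_T$. Also, for $M,T\ge2$,
\begin{equation}\label{eq:d}
d+1\le11\kappa_0\log M\log T\le\kappa\min\{\log M,(\log M)^2\}\log T .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We may assume $H>0$, since otherwise $R_T=0$. Theorem~\ref{thm:homo} and $g\ge1$ give $\E R_T=O(\log^2(eM)\log T)$. For $M$ above a threshold independent of $T$, twice this bound is less than the middle term of \eqref{eq:wx}. It remains to show $\P(A)\ge1-O(1/M)$ and to take $\eta$ large.

By \eqref{eq:d}, the event $W$ implies (A2) and (A3). For (A1), fix $\delta>0$ with $3\alpha\delta<\min\{1,\zeta/2\}$. Regular variation gives $\P(h>x)=x^{-\alpha+o(1)}$ \cite[Proposition 2.6]{resnick}. For a binomial variable $Y$ of mean $\nu$, the Chernoff bounds state that $\P(Y\le\nu/2)\le e^{-\nu/8}$ and that $\P(Y\ge y)\le2^{-y}$ for $y\ge6\nu$. Hence each of the following statements fails with probability $o(1/M)$.
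\begin{itemize}
\item Some weight exceeds $M^{1/\alpha-\delta}$. Indeed, the number of such weights is binomial with mean $M^{\alpha\delta+o(1)}$.
\item In $G_1$, all clients of weight above $M^{1/\alpha-\delta}$ have degree above $M^{1/\alpha-2\delta}$, and no client of weight at most $M^{1/\alpha-3\delta}$ does. Indeed, given $h_j$ alone, the degree of $j$ is binomial with mean between $(M-1)\min\{1,c_hh_j/(\theta M)\}$ and $h_j$. Take a union bound over $j$.
\item If $\zeta<2-\alpha$, at least $M^{2-\alpha-\zeta}+1$ weights exceed $\theta M^{1-1/\alpha+3\delta}$. Indeed, their number is binomial with mean $M^{2-\alpha-3\alpha\delta+o(1)}$.
\end{itemize}
The first two statements give $h_{\hat i}>M^{1/\alpha-3\delta}\ge M^{1/\alpha-\zeta/2}$. Every client other than $\hat i$ counted in the third is then joined to $\hat i$ with probability one in each round. This is (A1).
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:heter}]
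The event in \cite[Theorem 5.1]{wx} is (A2) with $(\log M)^2$ in place of $\log M$. By \eqref{eq:d}, it contains $W$. The bound stated there is at least
\[
4MH\log T+2\kappa M\Gamma(\log M)^2\log T .
\]
Since $B\le12\log T$ and $B+d+2\le2\kappa(\log M)^2\log T$, twice the bound of Theorem~\ref{thm:heter} is at most $48H\log T+4\kappa\Gamma(\log M)^2\log T$. Comparing the two expressions proves the claim.
\end{proof}

\subsection{Why the Radius Is Corrected}\label{app:example}

For $\epsilon=\rho=1$, Algorithm 1 of \cite{wx} uses $B\ge8\log T$ blocks and the radius $(c\log t/N_{m,i})^{1/2}$, with $N_{m,i}\ge n_{m,i}$. This radius is too small when $\log t$ is much less than $\log T$.

Fix $M$, take two arms, and let $T\ge3$. The pseudocode does not define the estimator for fewer than $B$ samples, so suppose that an initial phase of at most $C\log T$ rounds gives every client an estimate of both arms. Let arm $1$ pay $1/x$ with probability $x^2/(1+x^2)$, and $-x$ otherwise. It has mean $0$ and variance $1$. Let arm $2$ always pay $-x/2$.

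Take $x^2=1/(M(C+2))$. By Markov's inequality, with probability at least $3/4$, fewer than $B/2$ of the first $M(C+2)\log T$ samples of arm $1$ equal $1/x$. In that case every median of means formed from these samples equals $-x$. After the initial phase and up to round $T^{x^2/(4c)}$, a client can then select arm $1$ only while $n_{m,1}\le\log T$, so no further samples are drawn in this period. The optimal arm is thus pulled only $O(\log T)$ times in the first $T^{x^2/(4c)}$ rounds, and the expected regret grows polynomially in $T$.

\end{document}
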